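# A Short Proof That Replicator Networks Approach Optimal Source Coding

Claude

*Autonomous unpublished manuscript*

**Hecht-Nielsen's coding theorem says that a replicator network with $n$ middle units of $N$ levels each, and sufficiently wide outer hidden layers, can come arbitrarily close to the least mean squared error attainable with $N^n$ codes. A short, self-contained proof is given. A geometric series shows that every nearest-neighbor rule is a pointwise limit of tanh networks with one hidden layer, and this one fact supplies both the encoder and the decoder. No general approximation theorem is used. The proof applies to every source with a finite second moment, which includes the compactly supported sources of the original theorem.**

In 1995, Hecht-Nielsen (*1*) showed that perceptrons with three hidden layers and a stairstep bottleneck can approach the performance of optimal vector quantizers. The approximation power of a single hidden layer had been established in 1989. Cybenko (*2*) used the Hahn–Banach theorem, the Riesz representation theorem, and Fourier uniqueness; Hornik, Stinchcombe, and White (*3*) used the Stone–Weierstrass theorem; and Funahashi (*4*) used an integral representation. More elementary arguments have since been given by Monico (*5*) for three hidden layers and by Sung (*6*) for two. Wu and Xiu (*7*) built nearest-neighbor rules from two threshold layers, with one second-layer unit for each cell. These later constructions do not fit a replicator network, which has only one wide layer ahead of its bottleneck. This report proves the coding theorem, Theorem 1 of (*1*), directly within that architecture.

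Here a *source* is a Borel probability measure $\mu$ on $\mathbb R^m$ with $\int|x|^2\,d\mu<\infty$. A *shallow net* is a map between Euclidean spaces of the form

$$
x\mapsto v_0+\sum_{j=1}^{L}v_j\tanh \ell_j(x) \tag{1}
$$

where $L$ is finite, the $v_j$ are vectors, and the $\ell_j$ are real affine functions. Shallow nets are bounded and continuous, and those with a given domain and target form a vector space. For an integer $N\ge2$, the *stairstep* of gain $a>0$ is

$$
s_a(\theta)=\frac12+\frac1{2(N-1)}\sum_{j=1}^{N-1}\tanh\!\Big[a\Big(\theta-\frac jN\Big)\Big] \tag{2}
$$

Let $s_\infty$ be its limit as $a\to\infty$ away from the thresholds $j/N$, extended to be right-continuous. Then $s_\infty$ takes exactly $N$ values, and it equals $k/(N-1)$ on the interval $(k/N,(k+1)/N)$ for $k=0,\dots,N-1$. Stairsteps act on vectors coordinate by coordinate.

A *replicator network* is a composition $g\circ s_a\circ f$, where $f:\mathbb R^m\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ are shallow nets. This is the five-layer network of (*1*). The tanh units of $f$ form layer 2, the $n$ stairsteps form layer 3, and $g$ accounts for layers 4 and 5.

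The *distortion* of a measurable reconstruction map $R:\mathbb R^m\to\mathbb R^m$ is

$$
D(R)=\int|x-R(x)|^2\,d\mu(x) \tag{3}
$$

A *real-time coder with $M$ codes* is a map $R(x)=c_{\alpha(x)}$ given by codebook vectors $c_1,\dots,c_M\in\mathbb R^m$ and a measurable index map $\alpha:\mathbb R^m\to\{1,\dots,M\}$. Write $D^*$ for the infimum of the distortion over these coders, so that any optimal coder has distortion $D^*$. At infinite gain, a replicator network is itself a real-time coder with $N^n$ codes.

**Theorem 1.** *Let $\mu$ be a source with a finite second moment, let $N\ge2$ and $n\ge1$ be integers, let $M=N^n$, and let $\epsilon>0$. There are shallow nets $f:\mathbb R^m\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$ such that*

$$
\big|D(g\circ s_a\circ f)-D^*\big|<\epsilon \tag{4}
$$

*for all sufficiently large $a$, including $a=\infty$. If instead a finite gain $a>0$ is prescribed, $f$ and $g$ can be chosen to satisfy Eq. 4 at that gain.*

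The plan is the natural one. The encoder $f$ should send each data vector to a grid point that labels its nearest codebook vector, and the decoder $g$ should turn the quantized label back into that vector. The difficulty is to do this with shallow nets. The shortest standard route known to me (*8*) makes the labeling continuous outside a set of small probability and then invokes universal approximation. That theorem in turn requires a general density argument, such as the Stone–Weierstrass theorem applied to sums of exponentials (*9*). Both steps can be omitted, because the encoder and the decoder need only imitate nearest-neighbor rules.

**Lemma.** *Let $p_1,\dots,p_M\in\mathbb R^d$ and $q_1,\dots,q_M\in\mathbb R^r$, and let $i(x)$ be the least index $i$ that minimizes $|x-p_i|$. There are shallow nets $f_1,f_2,\dots$ such that $f_t(x)\to q_{i(x)}$ for every $x\in\mathbb R^d$.*

The lemma combines three familiar devices. A nearest-neighbor rule is a limit of exponentially weighted averages, as in deterministic annealing and soft vector quantization (*10*). The denominator of such an average can be removed by a geometric series (*11*), and what remains is a sum of exponentials because exponentials are closed under multiplication (*9*). Finally, an exponential is the limit of the rescaled tail of a single tanh unit (*12*). I claim none of these devices as new. The contribution is their combination into a proof of the coding theorem, which I have not seen elsewhere.

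The weights are chosen to break ties, so the convergence holds even on the boundaries between cells. Sources that put mass on those boundaries therefore need no separate treatment. The reduction to continuous densities made in (*1*) is unnecessary, as is the existence of an optimal codebook. Beyond elementary calculus, the complete proofs of the lemma (*13*) and the theorem (*14*) use only dominated convergence.

Like the original, Theorem 1 is an existence statement. The outer hidden layers may be very wide, and nothing is asserted about training. The construction also allows the grid points to be assigned to the codebook vectors in any order. It thus makes no claim about natural coordinates, which are the subject of the separate second theorem of (*1*).

## References and Notes

**1.** R. Hecht-Nielsen, *Science* **269**, 1860 (1995).

**2.** G. Cybenko, *Math. Control Signals Syst.* **2**, 303 (1989).

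**3.** K. Hornik, M. Stinchcombe, H. White, *Neural Networks* **2**, 359 (1989).

**4.** K. Funahashi, *ibid.*, p. 183.

**5.** C. Monico, arXiv:2406.10002 (2024).

**6.** C. Sung, arXiv:2602.12482 (2026). On finite domains, that construction needs only one hidden layer.

**7.** K. Wu and D. Xiu, arXiv:1808.07390 (2018).

**8.** Decision regions are treated in this way, with Lusin's theorem, in Theorem 3 of (*2*). For a recent account, see S. S. Mukherjee and H. Talukdar, arXiv:2605.21451 (2026). I had access to the main text of (*1*) but not to its notes, so my comparisons with that paper concern only the steps described in its main text.

**9.** This argument is presented in M. Telgarsky, *Deep Learning Theory Lecture Notes* (2021), following (*3*). For an earlier use of the algebra of exponential sums, see P. Diaconis and M. Shahshahani, *SIAM J. Sci. Stat. Comput.* **5**, 175 (1984).

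**10.** K. Rose, E. Gurewitz, G. C. Fox, *IEEE Trans. Inf. Theory* **38**, 1249 (1992); E. Agustsson *et al.*, in *Advances in Neural Information Processing Systems 30* (2017).

**11.** This classical expansion is used to implement division in deep networks by M. Telgarsky, "Neural networks and rational functions," in *Proceedings of the 34th International Conference on Machine Learning* (2017).

**12.** See, for example, J. A. A. Opschoor, C. Schwab, C. Xenophontos, arXiv:2401.06656 (2024), Lemma 7.1.

**13. Proof of the lemma.** For each positive integer $t$, put

$$
w_j(x)=C_t\,t^{-j}\,e^{\,t(2p_j\cdot x-|p_j|^2)},\qquad W=\sum_{j=1}^M w_j,\qquad F_t=\frac1W\sum_{j=1}^M w_jq_j
$$

where the constant $C_t>0$ is small enough that $W\le1$ on the ball $|x|\le t$. Fix $x$ and let $i=i(x)$. For $j\ne i$,

$$
\frac{w_j(x)}{w_i(x)}=t^{\,i-j}\,e^{-t(|x-p_j|^2-|x-p_i|^2)}\longrightarrow0\qquad(t\to\infty)
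$$

because either $p_j$ is strictly farther from $x$ than $p_i$ is, or the distances are equal and $j>i$. Hence $F_t(x)\to q_{i(x)}$. It therefore suffices to find, for each fixed $t$, a shallow net $f_t$ within $1/t$ of $F_t$ on the ball $|x|\le t$.

On that ball $0<\min W\le W\le1$, so the geometric series

$$
F_t=\sum_{k=0}^\infty(1-W)^k\sum_{j=1}^M w_jq_j
$$

converges uniformly. Each $w_j$ is the exponential of an affine function. Multiplying out therefore writes each partial sum as a finite sum of terms $ve^{\ell}$, with $v$ a vector and $\ell$ affine. Each such term is a uniform limit of shallow nets on the ball, since

$$
\frac{e^b}{2}\Big(1+\tanh\frac{\ell-b}{2}\Big)=\frac{e^{\ell}}{1+e^{\ell-b}}\longrightarrow e^{\ell}\qquad(b\to\infty)
$$

with error at most $e^{2\ell-b}$. Taking a long enough partial sum and then a large enough $b$ gives $f_t$. ∎

**14. Proof of Theorem 1.** Choose a coder with distortion less than $D^*+\epsilon$, and let $c_1,\dots,c_M$ be its codebook. Let $i(x)$ be the least index minimizing $|x-c_i|$. This map is measurable, and using it as the index map cannot increase the distortion, so

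$$
\int|x-c_{i(x)}|^2\,d\mu<D^*+\epsilon
$$

List as $y_1,\dots,y_M$ the points of $\mathbb R^n$ whose coordinates all have the form $(k+\tfrac12)/N$ with $k\in\{0,\dots,N-1\}$. The points $z_i=s_\infty(y_i)$ are distinct.

*Decoder.* Apply the lemma with $(p_i,q_i)=(z_i,c_i)$ and evaluate at the points $z_i$. This gives shallow nets $g$ whose $M$ values $g(z_i)$ are as close to the $c_i$ as desired. The quantity

$$
D'=\int|x-g(z_{i(x)})|^2\,d\mu
$$

is a polynomial in the coordinates of these values, hence continuous in them. We can therefore fix $g$ with $D'<D^*+\epsilon$. Also $D'\ge D^*$, because $D'$ is the distortion of a coder with $M$ codes.

*Encoder.* The lemma with $(p_i,q_i)=(c_i,y_i)$ gives shallow nets $f_t$ with $f_t(x)\to y_{i(x)}$ for every $x$. Let $t$ and $a$ tend to infinity along any pair of sequences, with $a=\infty$ allowed. No coordinate of $y_{i(x)}$ is a threshold $j/N$, so Eq. 2 gives

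$$
s_a(f_t(x))\longrightarrow z_{i(x)}\qquad\text{for every }x
$$

The net $g$ is continuous, and the squared error is at most the integrable function $(|x|+\sup|g|)^2$. By dominated convergence,

$$
D(g\circ s_a\circ f_t)\longrightarrow D'\in[D^*,\,D^*+\epsilon)
$$

Hence there is an integer $T$ such that Eq. 4 holds for $f=f_T$ and all $a\in[T,\infty]$.

For a prescribed finite gain $a$, set $z_i=s_a(y_i)$ instead and let only $t$ tend to infinity. The same argument applies because $s_a$ is strictly increasing and continuous. ∎
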